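# Certainty and Conflict beyond the Uniform Prior

Claude

*Autonomous unpublished manuscript*

## Log-Concave Priors for Two Outcomes, Dirichlet Priors for Many

An agent that bases its trust on evidence should be less certain when the evidence is divided. Wang and Singh obtained this property for two outcomes and a uniform prior, measuring certainty by the total variation distance between posterior and prior. They conjectured that it persists for other priors, such as the Gaussian, and asked for an extension to multi-valued outcomes.

This paper decides which priors have the property, at every amount of evidence, in two large classes. (1) For two outcomes, a prior whose density relative to the Jeffreys prior is positive and log-concave has the property if and only if it is symmetric. In particular, a Gaussian prior truncated to the unit interval has it exactly when it is centered at 1/2. (2) For any number of outcomes, a Dirichlet prior has the property if and only if its parameters are equal and at least 1/2. In both classes, whenever the property holds, it holds for every divergence of the posterior from the prior that is generated by a continuous convex function. Counterexamples show that (1) extends neither to unimodal densities nor to three outcomes.

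Categories and Subject Descriptors: I.2.11 [**Artificial Intelligence**]: Distributed Artificial Intelligence—*Multiagent systems*

General Terms: Theory

Additional Key Words and Phrases: Evidence-based trust, majorization, Jeffreys prior

## 1. INTRODUCTION

Suppose Alice has dealt with a seller, Bob, and wishes to pass on what she has learned. Her report should say how well Bob behaved and how much weight her opinion deserves. This paper concerns the second quantity, her *certainty*.

### 1.1 Modeling Trust through Certainty

Building on Jøsang [2001], Wang and Singh [2007; 2010] give Alice a uniform prior on the probability of a good outcome. Her certainty is the total variation distance by which her evidence moves that prior. Their model has three central properties [Wang and Singh 2010, Theorems 1–3]:

- Certainty grows with the amount of evidence when the proportions are fixed.
- Certainty falls as a fixed amount of evidence becomes more evenly divided.
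- Evidence can be recovered uniquely from a trust report.

The second property is the one that separates their model from Jøsang's, and it is our main subject.

### 1.2 Scope and Organization

Section 2 explains why the choice of prior matters. Section 3 defines certainty and conflict for general priors and outcomes. Section 4 states the results. Section 5 compares them with earlier work, and Section 6 describes what remains open. The appendix gives complete proofs, which do not rely on Wang and Singh's theorems.

## 2. MOTIVATING OTHER PRIORS AND OUTCOMES

Alice may know that sellers in her market are seldom very good or very bad, or that most are one or the other. She may also rate transactions on a scale of five grades. Wang and Singh [2010, Section 6.2] raise both extensions, and conjecture that their two monotonicity properties survive a change of prior.

Some restriction is needed, even among symmetric priors. Compare a long record that is 90% positive with an equally long record that is evenly split. Under the uniform prior, the first leaves Alice about 0.6 times as uncertain as the second. Under the Beta(1/4, 1/4) prior, it leaves her about 1.29 times as uncertain, so conflict *raises* her certainty. Both figures follow from Theorem 4.

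Our main contributions are the following.

- For two outcomes, an exact criterion for conflict to lower certainty, among priors with a positive log-concave density relative to the Jeffreys prior.
- For any number of outcomes, an exact criterion among Dirichlet priors.
- Under either criterion, a comparison that holds for all continuous convex measures of deviation at once.

## 3. MODELING CERTAINTY AND CONFLICT

### 3.1 Evidence and Priors

There are $k\ge2$ outcomes. Bob's behavior is a point $x$ of the open simplex $\{x_i>0,\ \sum_i x_i=1\}$. A *prior* is a probability density $\pi$ with respect to $dx_1\cdots dx_{k-1}$, and $\mathbb E$ denotes expectation under it. A prior is *symmetric* if it is invariant under permutations of the outcomes. When $k=2$ we identify $x$ with $x_1\in(0,1)$.

Evidence is a vector $r$ in $E=[0,\infty)^k\setminus\{0\}$, with total $t=\sum_i r_i$. Real entries allow for discounting. The likelihood is $L_r(x)=\prod_i x_i^{r_i}$, and the density of the posterior relative to the prior is $f_r=L_r/\mathbb E L_r$.

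DEFINITION 1. *The Jeffreys weight of $\pi$ is $w(x)=\pi(x)\prod_i x_i^{1/2}$.*

Up to a constant, $w$ is the density of $\pi$ relative to the prior of Jeffreys [1946]. If $\pi$ is log-concave, so is $w$.

### 3.2 Certainty

DEFINITION 2. *The certainty of $r$ is $c(r)=\frac12\mathbb E|f_r-1|$. Its certainty profile is $H_r(\lambda)=\mathbb E(f_r-\lambda)_+$, for $\lambda>0$.*

For $k=2$ and the uniform prior, $c$ is Wang and Singh's certainty. Since $\mathbb Ef_r=1$,
$$c(r)=H_r(1)=1-\mathbb E\min(1,f_r).$$
The function $L_r$ is positive, analytic, and nonconstant. Hence its level sets are null, and $0<c(r)<1$.

### 3.3 Conflict

DEFINITION 3. *Evidence $r$ has more conflict than $r'$, written $r\prec r'$, if $r'$ majorizes $r$ and is not a permutation of $r$.*

Majorization means that the totals agree and that, for every $j$, the $j$ largest entries of $r'$ sum to at least as much as those of $r$. For $k=2$, Definition 3 says that the totals agree and that Wang and Singh's conflict, $\min(r_1,r_2)/t$, is larger for $r$.

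DEFINITION 4. *A prior respects conflict if $r\prec r'$ implies $c(r)\le c(r')$. It strongly respects conflict if $r\prec r'$ implies $H_r(\lambda)\le H_{r'}(\lambda)$ for all $\lambda>0$, with strict inequality whenever $H_{r'}(\lambda)>0$.*

The strong property gives $c(r)<c(r')$. It also gives
$$\mathbb E\,\varphi(f_r)\le\mathbb E\,\varphi(f_{r'})\quad\text{for every continuous convex }\varphi:[0,\infty)\to\mathbb R. \tag{1}$$
Indeed, $f_r$ and $f_{r'}$ are bounded and have mean 1. On a bounded interval, $\varphi$ is a uniform limit of affine functions plus nonnegative combinations of the functions $(\cdot-\lambda)_+$. Inequality (1) covers the Kullback–Leibler, Hellinger, and chi-squared divergences.

### 3.4 Trust Reports

DEFINITION 5. *The trust space is $T=\{\langle b,u\rangle: b\in[0,\infty)^k,\ 0<u<1,\ u+\sum_i b_i=1\}$. The report based on $r$ is $Z(r)=\langle c(r)\,r/t,\ 1-c(r)\rangle$.*

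## 4. PROPERTIES OF CERTAINTY

We give the idea of each proof here and the full argument in the appendix.

### 4.1 More Evidence in Fixed Proportions

The first half of Wang and Singh's conjecture holds for every prior, by a standard single-crossing argument.

THEOREM 1. *For every prior and every probability vector $p$, the function $t\mapsto c(tp)$ is strictly increasing on $(0,\infty)$.*

### 4.2 More Conflict between Two Outcomes

The following is our main result.

THEOREM 2. *Let $k=2$, and let $w$ be positive and log-concave on $(0,1)$. The following are equivalent.*

1. *The prior is symmetric.*
2. *The prior respects conflict.*
3. *The prior strongly respects conflict.*

**Proof idea:** Suppose the prior is symmetric and the evidence leans toward the first outcome. Shifting it further changes the profile at a rate proportional to a posterior covariance: that of the log-odds with the indicator of a superlevel set of the likelihood. We average the log-odds over the two points at each likelihood level. As the level falls, this average decreases for as long as it is positive. It therefore crosses the posterior mean only once, which makes the covariance positive. The necessity of symmetry comes from Theorem 4.

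Theorem 2 applies to every positive log-concave prior. In particular, a Gaussian prior truncated to $(0,1)$, of any variance, respects conflict exactly when its center is $1/2$. The theorem also applies to some U-shaped priors, such as Beta$(a,a)$ with $1/2\le a<1$.

### 4.3 More Conflict among Many Outcomes

THEOREM 3. *Let $k\ge2$ and $\pi(x)\propto\prod_i x_i^{a_i-1}$, with all $a_i>0$. The following are equivalent.*

1. *$a_1=\cdots=a_k\ge1/2$.*
2. *The prior respects conflict.*
3. *The prior strongly respects conflict.*

**Proof idea:** It suffices to move evidence between two outcomes. Conditioning on the other coordinates gives a binary problem with a random threshold $\lambda$. This is why we need the whole profile in Theorem 2, even to draw a conclusion about $c$ alone.

### 4.4 Priors That Fail

The Jeffreys weight governs the uncertainty left by a long record. Let $\omega_n$ be the volume of the unit ball in $\mathbb R^n$.

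THEOREM 4. *Let $\pi$ be positive and continuous, and let $p$ lie in the open simplex. As $t\to\infty$,*
$$1-c(tp)\sim\omega_{k-1}\,w(p)\left(\frac{(k-1)\log t}{t}\right)^{(k-1)/2}.$$
*Consequently, if $\pi$ respects conflict, then $w(p)\ge w(p')$ whenever $p\prec p'$ in the open simplex.*

For two outcomes, this necessary condition says that $w$ is symmetric and unimodal. It is not sufficient. Nor does Theorem 2 carry over to three outcomes.

THEOREM 5. *There are positive, continuous, symmetric priors that do not respect conflict in each of these cases:*

1. *$k=2$, and both $\pi$ and $w$ are unimodal;*
2. *$k=3$, and both $\pi$ and $w$ are log-concave.*

**Proof idea:** For the first case, add a narrow central peak to the uniform prior. For the second, concentrate the prior on a smaller triangle and take evidence whose proportions lie beyond one of its vertices.

### 4.5 Recovering Evidence from Reports

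Wang and Singh's bijection extends with little change, whether or not the prior respects conflict.

THEOREM 6. *For every $k\ge2$ and every prior, $Z:E\to T$ is a bijection.*

Their binary search on $t$ therefore still inverts $Z$. If the prior respects conflict, then the total needed to reach a given certainty is largest for balanced evidence and smallest for unanimous evidence. These two totals bracket the search for all proportions.

## 5. LITERATURE

### 5.1 Literature on Trust and Evidence

The certainty measure, the trust transformation, and the questions studied here are due to Wang and Singh [2007; 2010]. Their conflict theorem, for which they sketch a proof, is the case of our Theorem 2 with a uniform prior and $\lambda=1$. We borrow their first step, which is to differentiate an integral taken between two points of equal likelihood. Jøsang [2001] supplies the underlying evidence and trust spaces, but his certainty does not depend on conflict.

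### 5.2 Literature on Majorization

Comparison of certainty profiles is known as relative majorization or Markov ordering [van Erven and Harremoës 2010]. Single-crossing arguments for such orders are classical [Karlin and Novikoff 1963]. Theorem 1 is a version of the fact that normalized powers increase in the majorization order [Marshall et al. 2011, Chapter 5], and we claim no novelty for its method.

The closest results we know for all convex functions come from mathematical physics. The theorems of Lieb and Solovej [2014; 2016] on coherent states imply (1) when the prior is uniform, the evidence is integral, and $r'$ is unanimous. They identify the maximizer, but do not compare two divided records. Upadhyaya et al. [2025] prove that the densities $y^ne^{-y}/n!$ form a majorization chain, which corresponds to a Poisson limit of the binary uniform case. Theorems 2 and 3 compare all real evidence vectors that are ordered by conflict, and allow nonuniform priors.

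Bayraktar and Wang [2026] establish convex orders for Bayesian updates in exponential families. Their comparison is between laws of a future posterior statistic at different sample sizes. Ours is between realized posteriors at the same sample size.

### 5.3 Literature on Information Theory

For a uniform prior and integral binary evidence, the posterior is the law of a uniform order statistic. Ebrahimi et al. [2004] show that its Kullback–Leibler divergence from the parent distribution decreases toward the median. This is (1) in that setting, for $\varphi(y)=y\log y$.

The role of the Jeffreys prior in large-sample information is well known [Clarke and Barron 1994], and Theorem 4 is a Laplace approximation in the same spirit. Theorem 3 shows that the threshold suggested by this approximation suffices at every amount of evidence, however small.

## 6. DISCUSSION

### 6.1 Conclusions

Whether conflict lowers certainty depends on the prior. For binary outcomes, a designer may use any symmetric prior with a positive log-concave Jeffreys weight. For multi-valued outcomes, a symmetric Dirichlet prior works exactly when it assigns at least half a pseudo-observation to each outcome. With these priors, total variation can be replaced by any divergence in (1) without reversing a comparison by conflict.

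### 6.2 Directions

We have not characterized all priors that respect conflict. For two outcomes and positive continuous symmetric priors, the exact condition is implied by log-concavity of $w$ and is strictly stronger than unimodality of $w$. For three or more outcomes, our positive result on conflict covers only Dirichlet priors. The centered Gaussian on the simplex is a natural next case.

## A. PROOFS AND SUPPORTING LEMMAS

### A.1 The Amount of Evidence

**Proof of Theorem 1.** Let $t<t'$, $f=f_{tp}$, and $\tilde f=f_{t'p}$. Then $\tilde f=Cf^{t'/t}$ for a constant $C>0$. Hence, for some $y_*>0$, the difference $\tilde f-f$ has the sign of $f-y_*$. This difference has mean zero.

The set $A=\{f>1\}$ and its complement both have positive prior probability. If $y_*\le1$, the difference is positive on $A$. If $y_*>1$, it is negative off $A$. Either way, $\mathbb E[(\tilde f-f)1_A]>0$. Therefore
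$$c(t'p)\ge\mathbb E[(\tilde f-1)1_A]>\mathbb E[(f-1)1_A]=c(tp).\qquad\square$$

**Proof of Theorem 6.** A report determines $p=b/(1-u)$. By Theorem 1, it suffices to show that $c(tp)$ takes every value in $(0,1)$. By bounded convergence, $c(tp)$ is continuous in $t$ and tends to 0 as $t\to0$.

Let $M$ be the essential supremum of $L_p$ under the prior. For $0<\epsilon<M$, put $A_\epsilon=\{L_p>M-\epsilon\}$. The posterior probability of the complement of $A_\epsilon$ is at most
$$\frac{(M-\epsilon)^t}{(M-\epsilon/2)^t\Pr(A_{\epsilon/2})},$$
which tends to 0 as $t\to\infty$. Thus $\liminf_{t\to\infty}c(tp)\ge1-\Pr(A_\epsilon)$. As $\epsilon\to0$, we have $\Pr(A_\epsilon)\to\Pr(L_p=M)=0$. $\square$

LEMMA 7. *Let $D\ge0$ be a random variable with $V(d):=\Pr(D\le d)\sim Cd^\nu$ as $d\downarrow0$, where $C,\nu>0$. Then, as $t\to\infty$,*
$$\mathbb E\min\left(1,\frac{e^{-tD}}{\mathbb Ee^{-tD}}\right)\sim C\left(\frac{\nu\log t}{t}\right)^\nu.$$

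**Proof:** The ratio $V(d)/d^\nu$ is bounded on $(0,\infty)$. Dominated convergence gives
$$\mathbb Ee^{-tD}=\int_0^\infty e^{-y}V(y/t)\,dy\sim C\,\Gamma(\nu+1)\,t^{-\nu}.$$
Thus $A:=-\log\mathbb Ee^{-tD}\sim\nu\log t$. By dominated convergence again,
$$\mathbb E\min(1,e^{A-tD})=\int_0^\infty e^{-y}V\big((A+y)/t\big)\,dy\sim C(A/t)^\nu.\qquad\square$$

**Proof of Theorem 4.** Take $D(x)=\sum_i p_i\log(p_i/x_i)$, so that $f_{tp}=e^{-tD}/\mathbb Ee^{-tD}$. By Pinsker's inequality, the sets $\{D\le d\}$ shrink to $p$ as $d\downarrow0$. At $p$, both $D$ and its gradient in $x_1,\dots,x_{k-1}$ vanish. The Hessian there has entries $\delta_{ij}/p_i+1/p_k$ and determinant $1/\prod_{i=1}^kp_i$. Hence
$$V(d)\sim\omega_{k-1}\,w(p)\,(2d)^{(k-1)/2},$$
and Lemma 7 gives the formula. If $p\prec p'$ and $w(p)<w(p')$, the formula gives $c(tp)>c(tp')$ for large $t$. $\square$

### A.2 Likelihood Intervals

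For $y>0$, define
$$S(y)=\frac{\sinh y}{y},\qquad J(y)=\frac{S'(y)}{S(y)}=\coth y-\frac1y,\qquad g(y)=y\coth y=1+yJ(y).$$
We first collect some classical facts. Part (i) is a form of Lazarević's inequality.

LEMMA 8.

(i) *$\operatorname{artanh}v\le v(1-v^2)^{-1/3}$ for $0\le v<1$.*

(ii) *$J$ is increasing and concave, $J(y)/y$ is nonincreasing, and $J(y)\le y/3$.*

(iii) *$0<g'<1$ and $g'\le2J$.*

(iv) *$g''(y)>0$ and $g''(y)\ge\frac23-\frac13y^2$.*

**Proof:** The derivative of $\sinh y\,\cosh^{-1/3}y$ is $\frac23\cosh^{2/3}y+\frac13\cosh^{-4/3}y$. This is at least 1 by the arithmetic–geometric mean inequality. Hence $S(y)^3\ge\cosh y$, which is (i) with $v=\tanh y$.

Next, $J'=y^{-2}-\sinh^{-2}y>0$ and $J''=2\cosh y/\sinh^3y-2/y^3\le0$. Together with $J(0+)=0$ and $J'(0+)=1/3$, these give (ii).

By concavity, $0<g'=J+yJ'\le2J$. The function $g(y)-y=2y/(e^{2y}-1)$ has negative derivative, so $g'<1$.

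Finally, (ii) gives $S(y)\le e^{y^2/6}$. Since $y\cosh y-\sinh y\ge y^3/3$,
$$g''(y)=\frac{2(y\cosh y-\sinh y)}{\sinh^3y}\ge\tfrac23S(y)^{-3}\ge\tfrac23e^{-y^2/2},$$
which gives (iv). $\square$

Now let $k=2$. Write the evidence as $r=\big(t(1+m)/2,\ t(1-m)/2\big)$, and fix $0<m<1$. Under the substitution $x=(1+\tanh z)/2$,
$$L_r=2^{-t}e^{t\ell(z)},\qquad \ell(z)=mz-\log\cosh z.$$
The function $\ell$ is strictly concave, tends to $-\infty$ at both ends, and is maximal at $z_0=\operatorname{artanh}m$. So for each $\sigma>0$ it has exactly one superlevel interval of length $2\sigma$. Write its endpoints as $z_\pm=\zeta(\sigma)\pm\sigma$. Primes on quantities that depend on $\sigma$ denote derivatives in $\sigma$.

The equation $\ell(z_+)=\ell(z_-)$ gives
$$\frac{\cosh z_+}{\cosh z_-}=e^{2m\sigma},\qquad e^{2\zeta}=\frac{\sinh((1+m)\sigma)}{\sinh((1-m)\sigma)}. \tag{2}$$
By Lemma 8(iii),
$$\zeta'=\frac{g((1+m)\sigma)-g((1-m)\sigma)}{2\sigma}\in(0,m),\qquad \zeta'(0+)=0.$$
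In particular, $z_+'>0>z_-'$. Define
$$\xi=\operatorname{artanh}\zeta'>0,\qquad \eta_0=m\sigma-\xi,\qquad \Lambda=g(2\sigma)-g(2m\sigma)>0.$$
None of these depends on $t$ or on the prior.

LEMMA 9. *For all $\sigma>0$,*
$$\eta_0'=m-\frac{2\sinh2\eta_0}{\sinh2\sigma}, \tag{3}$$
$$\eta_0\ge\frac m4\big(2\sigma-g'(\sigma)\big)>0, \tag{4}$$
$$G:=\eta_0-\xi+\sigma\eta_0'\ge2\eta_0\big(1-e^{-\Lambda/2}\big)>0. \tag{5}$$

**Proof:** *Equation (3).* Put $P=z_+-z_0>0$ and $Q=z_0-z_->0$, so that $P+Q=2\sigma$. Differentiating $\ell(z_+)=\ell(z_-)$ gives
$$(\tanh z_+-m)(1+\zeta')=(m-\tanh z_-)(1-\zeta').$$
The addition formulas give
$$\tanh z_+-m=\frac{\sinh P}{\cosh z_+\cosh z_0}=\frac{1-m^2}{\coth P+m},$$
$$m-\tanh z_-=\frac{\sinh Q}{\cosh z_-\cosh z_0}=\frac{1-m^2}{\coth Q-m}.$$
From the middle expressions and (2),
$$e^{2\eta_0}=e^{2m\sigma}\,\frac{1-\zeta'}{1+\zeta'}=\frac{\sinh P}{\sinh Q}.$$
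From the right-hand expressions,
$$P'=1+\zeta'=\frac{2(\coth P+m)}{\coth P+\coth Q},\qquad Q'=1-\zeta'=\frac{2(\coth Q-m)}{\coth P+\coth Q}.$$
Therefore
$$\eta_0'=\tfrac12(P'\coth P-Q'\coth Q)=m+\coth P-\coth Q=m-\frac{\sinh(P-Q)}{\sinh P\sinh Q}.$$
This is (3), because
$$2\sinh2\eta_0=\frac{\sinh^2P-\sinh^2Q}{\sinh P\sinh Q}=\frac{\sinh(P-Q)\sinh2\sigma}{\sinh P\sinh Q}.$$

*Inequality (4).* Let $\beta=(2\sigma-g'(\sigma))/4$. Lemma 8 gives $0<g'(\sigma)\le2\sigma/3$, so $0<2\beta<\sigma$. Integrating Lemma 8(iv) gives $g'(\sigma)/\sigma\ge\frac23-\frac19\sigma^2$. Hence
$$4-\frac{2g'(\sigma)}{\sigma}\le\frac83+\frac{2\sigma^2}{9}\le2+\sigma^2+g''(\sigma)\le\big(2+g''(\sigma)\big)\cosh\sigma.$$
By convexity, $\sinh(2m\beta)\le(2m\beta/\sigma)\sinh\sigma$. Consequently,
$$\frac{2\sinh(2m\beta)}{\sinh2\sigma}\le\frac{m\,(4-2g'(\sigma)/\sigma)}{4\cosh\sigma}\le\frac{m\,(2+g''(\sigma))}{4}=m-m\beta'.$$
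By (3), the function $\eta_0-m\beta$ therefore has positive derivative wherever it is negative. It tends to 0 as $\sigma\downarrow0$, so it is never negative.

*Inequality (5).* Using $\xi=m\sigma-\eta_0$ and (3),
$$G=2\eta_0-\frac{2\sigma\sinh2\eta_0}{\sinh2\sigma}=2\eta_0\left(1-\frac{S(2\eta_0)}{S(2\sigma)}\right).$$
Since $0<\eta_0<m\sigma$ and $J\ge g'/2>0$,
$$\log\frac{S(2\sigma)}{S(2\eta_0)}\ge\int_{2m\sigma}^{2\sigma}J(y)\,dy\ge\frac\Lambda2.\qquad\square$$

The next lemma handles long intervals, where the prior can work against the inequality we want.

LEMMA 10. *If $\Lambda>1$, then $0<\zeta<\sigma$ and $\Lambda\operatorname{artanh}(\zeta/\sigma)\le4.45\,\eta_0$.*

**Proof:** Put $\tau=\zeta/\sigma$, which is positive by (2). Since $g'<1$, we have $2(1-m)\sigma>\Lambda>1$. By (2),
$$2(\zeta-m\sigma)=\log\frac{1-e^{-2(1+m)\sigma}}{1-e^{-2(1-m)\sigma}}<-\log(1-e^{-1})<0.46<0.46\cdot2(1-m)\sigma.$$
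Thus $\tau<0.46+0.54m<1$, and so $1-\tau^2>(1-m)(0.7884+0.2916m)$. Also,
$$\begin{aligned}(1-m)(1+m)^2&=1.0736+0.4m-(m-0.24)^2-(m-0.2)^2(m+0.4)\\&<1.375\,(0.7884+0.2916m).\end{aligned}$$
Combining the last two inequalities,
$$\frac{(1-m^2)^2}{1-\tau^2}<1.375<1.1125^3. \tag{6}$$

Next, by (2), the concavity of $J$, and $m\le z_0$,
$$\zeta=z_0+\frac\sigma2\int_{1-m}^{1+m}J(y\sigma)\,dy\le z_0+m\sigma J(\sigma)\le z_0\,\sigma\coth\sigma.$$
Applying Lemma 8(i) to both $\tau$ and $m$ gives
$$\operatorname{artanh}\tau\le\frac{m\coth\sigma}{(1-m^2)^{1/3}(1-\tau^2)^{1/3}}. \tag{7}$$

Finally, $(g(y)-1)/y^2=J(y)/y$ is nonincreasing, so $g(2m\sigma)-1\ge m^2(g(2\sigma)-1)$. Hence
$$\Lambda\le(1-m^2)\big(g(2\sigma)-1\big)=(1-m^2)\big(2\sigma-g'(\sigma)\big)\tanh\sigma. \tag{8}$$
The equality follows from $2\coth2\sigma=\coth\sigma+\tanh\sigma$ and $g'(\sigma)=\coth\sigma-\sigma/\sinh^2\sigma$.

Multiply (7) by (8), and apply (6) and (4):
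$$\Lambda\operatorname{artanh}\tau\le1.1125\,m\big(2\sigma-g'(\sigma)\big)\le4.45\,\eta_0.\qquad\square$$

### A.3 Conflict between Two Outcomes

Assume that $w$ is positive, symmetric, and log-concave. Then $U(v)=-\log w((1+v)/2)$ is finite, even, and convex on $(-1,1)$. The prior density of $z$ is
$$\rho(z)=\frac{e^{-U(\tanh z)}}{\cosh z}.$$
Put
$$v_\pm=\tanh z_\pm,\qquad \theta=\tfrac12\big(U(v_+)-U(v_-)\big),\qquad \eta=\eta_0+\theta.$$
The function $\theta$ is locally Lipschitz in $\sigma$. For all but countably many $\sigma$, the function $U$ is differentiable at both $v_+$ and $v_-$. Derivatives of $\theta$ are taken at these values of $\sigma$.

LEMMA 11. *We have $\theta\ge0$ and $\sigma\theta'\ge-\Lambda\theta$.*

**Proof:** Let $h=v_++v_-$. By (2),
$$2\sinh2m\sigma=\frac{\cosh^2z_+-\cosh^2z_-}{\cosh z_+\cosh z_-}=\frac{\sinh(z_++z_-)\sinh2\sigma}{\cosh z_+\cosh z_-}=h\sinh2\sigma.$$
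Thus $h>0$ and $\sigma h'/h=-\Lambda$. In particular, $v_+>|v_-|$, which gives $\theta\ge0$.

If $v_-\ge0$, then $\theta'\ge0$, since $v_+'>0>v_-'$ and $U$ is nondecreasing on $[0,1)$.

If $v_-<0$, put $v=-v_-$. Then $v'>0$, $h=v_+-v$, and $2\theta=U(v_+)-U(v)$. Convexity gives $U'(v)\le2\theta/h\le U'(v_+)$. Therefore
$$2\theta'=U'(v_+)v_+'-U'(v)v'\ge\frac{2\theta}{h}\,h'=-\frac{2\Lambda\theta}{\sigma}.\qquad\square$$

As $\sigma$ grows, the two ends of the interval acquire prior mass at the rates $q_\pm=(1\pm\zeta')\rho(z_\pm)$. By (2), $q_-/q_+=e^{2\eta}$. The corresponding average of the endpoints is
$$N(\sigma):=\frac{z_+q_++z_-q_-}{q_++q_-}=\zeta-\sigma\tanh\eta.$$

LEMMA 12. *The set $\{N>0\}$ is an interval $(0,\sigma_*)$ with $0<\sigma_*\le\infty$, and $N$ is strictly decreasing on it.*

**Proof:** Both $\xi$ and $\eta$ are positive, and $\tanh$ is concave on $[0,\infty)$. So $\tanh\xi-\tanh\eta\le(\xi-\eta)/\cosh^2\eta$. With $\zeta'=\tanh\xi$ and Lemma 11, this gives
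$$N'\cosh^2\eta\le\xi-\eta-\sigma\eta'=-G-\theta-\sigma\theta'\le-G+(\Lambda-1)\theta.$$
If $\Lambda\le1$, the right side is negative by (5).

Suppose that $\Lambda>1$ and $N>0$. Then $\tanh\eta<\zeta/\sigma$, so Lemma 10 gives $\theta<(4.45/\Lambda-1)\eta_0$. By (5),
$$\begin{aligned}\frac{\Lambda}{\eta_0}\big(G-(\Lambda-1)\theta\big)&\ge2\Lambda(1-e^{-\Lambda/2})-(\Lambda-1)(4.45-\Lambda)\\&=(\Lambda-1.725)^2+1.474375-2\Lambda e^{-\Lambda/2}.\end{aligned}$$
This is positive, because $2\Lambda e^{-\Lambda/2}\le4/e<1.472$.

Thus $N'<0$ almost everywhere on the open set $\{N>0\}$. Being locally Lipschitz, $N$ is strictly decreasing on each component of this set. No component has a positive left endpoint, since $N$ would vanish there. Finally, the set is nonempty because $N(0+)=z_0>0$. $\square$

**Proof of Theorem 2.** Statement 3 implies statement 2 by taking $\lambda=1$.

Assume statement 2. The prior is positive and continuous, so Theorem 4 gives $w(x)\ge w(x')$ whenever $|x-\frac12|<|x'-\frac12|$. Letting $x\to1-x'$ gives $w(1-x')\ge w(x')$ for all $x'$. This proves statement 1.

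Assume statement 1. Fix $t,\lambda>0$, and write $f_m$ and $H(m)$ for $f_r$ and $H_r(\lambda)$. By symmetry it suffices to consider $m\in[0,1]$, where larger $m$ means less conflict. By bounded convergence, $H$ is continuous on $[0,1]$.

Let $0<m<1$, and let $\mu=\int zf_m\rho\,dz$ be the posterior mean of $z$. Since $\rho$ is even and $f_m(z)>f_m(-z)$ for $z>0$, we have $\mu>0$.

The derivative $\partial_mf_m=t(z-\mu)f_m$ is bounded in $z$, locally uniformly in $m$. The equation $f_m(z)=\lambda$ has at most two solutions. Dominated convergence therefore gives
$$\frac{dH}{dm}=t\int_{\{f_m>\lambda\}}(z-\mu)f_m\rho\,dz.$$
If $H(m)=0$, the domain is empty and the derivative is zero. Otherwise the derivative is $tF(\sigma)$ for some $\sigma>0$, where
$$F(\sigma)=\int_{z_-}^{z_+}(z-\mu)f_m\rho\,dz.$$
We have $F(0+)=0$, and $F(\infty)=0$ by the definition of $\mu$. Since $f_m(z_+)=f_m(z_-)$,
$$F'(\sigma)=f_m(z_+)\,(q_++q_-)\,\big(N(\sigma)-\mu\big).$$
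By Lemma 12 and $\mu>0$, the function $F'$ has at most one zero, and can change sign only from positive to negative. Its integral is zero, so it does change sign. Hence $F>0$ on $(0,\infty)$.

Thus $H$ is nondecreasing on $[0,1]$, and has positive derivative at each interior point where it is positive. If $m_1<m_2$ and $H(m_2)>0$, then $H$ is positive just to the left of $m_2$, and so $H(m_1)<H(m_2)$. This proves statement 3. $\square$

### A.4 Many Outcomes and Counterexamples

**Proof of Theorem 3.** Again, statement 3 implies statement 2.

Assume statement 2. The center of the simplex has more conflict than every other point, so it maximizes $w\propto\prod_ix_i^{a_i-1/2}$ by Theorem 4. Stationarity at the center forces the $a_i$ to be equal. Their common value is at least $1/2$, since otherwise $w$ is unbounded.

Assume statement 1, with common value $a$, and let $r\prec r'$. By the Hardy–Littlewood–Pólya lemma [Marshall et al. 2011, Lemma 2.B.1], $r$ is obtained from $r'$ by permutations and finitely many transfers. Each transfer brings two entries strictly closer while preserving their sum. Permutations do not change the profile, so it suffices to treat one transfer, say between entries 1 and 2.

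Under the prior, $Y=x_1/(x_1+x_2)$ has the Beta$(a,a)$ law and is independent of $(x_1+x_2,x_3,\dots,x_k)$. Hence
$$f_r=W f^{(2)}_{(r_1,r_2)}(Y),\qquad f_{r'}=W f^{(2)}_{(r_1',r_2')}(Y).$$
Here the superscript refers to the binary model with the Beta$(a,a)$ prior, and $W$ is $(x_1+x_2)^{r_1+r_2}\prod_{i>2}x_i^{r_i}$ divided by its mean. The factor $W$ is positive, independent of $Y$, and the same for $r$ and $r'$. Conditioning on it gives
$$H_r(\lambda)=\mathbb E\Big[W\,H^{(2)}_{(r_1,r_2)}(\lambda/W)\Big],$$
and likewise for $r'$.

The binary Jeffreys weight is proportional to $(y(1-y))^{a-1/2}$, which is symmetric and log-concave. By Theorem 2, the integrand for $r$ is at most the integrand for $r'$, and is strictly smaller wherever the latter is positive. Taking expectations proves statement 3. $\square$

**Proof of Theorem 5.** Each $L_r$ extends continuously to the closed simplex. So $c(r)$ is defined for any probability measure with $\mathbb EL_r>0$, and is continuous under weak convergence to such a measure. It therefore suffices to find one strict violation for a weak limit of priors of the required kind.

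*Case 1.* The equal mixture of the uniform and Beta$(n,n)$ priors, for $n\ge1$, is positive, continuous, and symmetric. Both it and its Jeffreys weight are unimodal. As $n\to\infty$, it converges to the equal mixture of the uniform law and a point mass at $1/2$. We work with this limit.

Fix $s\ge0$. For large $t$, take $\alpha=\frac12+\frac{s}{2\sqrt t}$ and $r=(t\alpha,t(1-\alpha))$. At $x=\frac12+\frac{y}{2\sqrt t}$, Taylor expansion gives
$$L_r(x)/L_r(\alpha)\to e^{-(y-s)^2/2}\qquad(t\to\infty).$$
By Pinsker's inequality, the limit is also an upper bound. It follows that $\mathbb EL_r/L_r(\alpha)\to\frac12e^{-s^2/2}$ and $f_r(1/2)\to2$. Dominated convergence and a shift of $y$ now give
$$1-c(r)=\frac12+\frac1{4\sqrt t}\left(\int_{\mathbb R}\min\big(1,\,2e^{(s^2-y^2)/2}\big)\,dy+o(1)\right).$$
The integral is strictly increasing in $s$. Thus, for large $t$, the balanced evidence ($s=0$) has strictly greater certainty than the evidence with $s=1$.

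*Case 2.* Let $K=\{x:x_i\ge1/4\text{ for }i=1,2,3\}$. The priors proportional to $e^{-n\operatorname{dist}(x,K)}$ are positive, continuous, symmetric, and log-concave. They converge to the uniform law on $K$, with which we now work.

Parametrize $K$ by $x=(\frac14+y_1,\ \frac14+y_2,\ \frac12-y_1-y_2)$, where $y_1,y_2\ge0$ and $y_1+y_2\le\frac14$. This triangle has area $1/32$. Let $x^*=(\frac14,\frac14,\frac12)$.

For a probability vector $p$, the function $D=\sum_ip_i\log(x_i^*/x_i)$ is convex and vanishes at $y=0$. Its gradient there is
$$(A_1,A_2)=(2p_3-4p_1,\ 2p_3-4p_2).$$
Suppose that both entries are positive. Then $D\ge A_1y_1+A_2y_2$ on $K$, and the ratio of the two sides tends to 1 as $y\to0$. Hence $\Pr(D\le d)\sim16d^2/(A_1A_2)$, and Lemma 7 gives
$$1-c(tp)\sim\frac{64}{A_1A_2}\left(\frac{\log t}{t}\right)^2.$$
For $p=(0.1,0.1,0.8)$ we have $A_1A_2=1.44$. For $p'=(0.2,0,0.8)$ we have $A_1A_2=1.28$. Thus $c(tp)>c(tp')$ for large $t$, although $tp\prec tp'$. $\square$
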